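# Eigenvectors of Sample Covariance Matrices: how much independence do the global fluctuations need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V_n$ be a real $n\times m$ random matrix with $n/m\to y\in(0,1)$, and let $(u_{ij})$ be an eigenmatrix of $V_nV_n^T/m$. We study the process
$$B^n_{s,t}=\frac1{\sqrt2}\sum_{i\le ns,\ j\le nt}\Big(u_{ij}^2-\frac1n\Big)$$
when the entries of $V_n$ are only $k$-wise independent. Their common law is centered, with variance $1$, fourth moment $3$ and all moments finite. We prove that $B^n$ converges to the bivariate Brownian bridge for all such matrices if and only if $k/n^{2/3}\to\infty$. For $\log n\ll k\le n^{3/4}$, the largest possible deviation from the bridge has order $nk^{-3/2}$, up to an error vanishing in probability. Our examples have standard Gaussian entries and a joint density. When $k=o(n^{2/3})$, every continuous random field vanishing on the boundary of the unit square is the finite-dimensional limit of $B^n$ for one of these examples.

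**Keywords and phrases.** Sample covariance matrices; Eigenvectors; Brownian bridge; Limited independence; Method of moments; Quadrature.

## 1. Introduction

The eigenvectors of a large random matrix are expected to resemble the columns of a Haar distributed matrix. For sample covariance matrices, this line of research goes back to Silverstein (see [Si] and [BS, Chapter 10]). It has since been pursued through functional limit theorems [BPZ, BG, BGG, CES2], delocalization [BEKYY], eigenstate thermalization [CES1] and quantitative universality [BL]. These works assume independent entries. We ask how much of this independence is needed by one global statistic of the eigenmatrix.

Let $V=V_n=(v_{ij})$ be a real $n\times m$ matrix, where $n/m\to y\in(0,1)$ throughout. Write
$$X=\frac1mVV^T=U\,\mathrm{diag}(\lambda_1,\dots,\lambda_n)\,U^T,\qquad\lambda_1\le\dots\le\lambda_n,$$
with $U$ orthogonal. For any orthogonal matrix $U=(u_{ij})$, set
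$$B^n_{s,t}(U)=\frac1{\sqrt2}\sum_{i\le ns,\ j\le nt}\Big(u_{ij}^2-\frac1n\Big),\qquad(s,t)\in[0,1]^2.$$
We write simply $B^n$ when $U$ is the eigenmatrix of $X$.

Donati-Martin and Rouault [DR] proved that, for Haar distributed $U$, this process converges to the bivariate Brownian bridge $B$. This is the centered continuous Gaussian field with covariance $(s\wedge s'-ss')(t\wedge t'-tt')$. Following a conjecture of Chafaï, Benaych-Georges [BG] extended the result to Wigner matrices with absolutely continuous entries and twelve matching moments.

Bouferroum [B] treated sample covariance matrices with i.i.d. entries having all moments. He found the Gaussian limit of the polynomial statistics
$$\sum_{i\le ns}\Big((X^r)_{ii}-\frac1n\mathrm{Tr}X^r\Big),\qquad r\ge1,\tag{1}$$
and used it to identify the only possible continuous limit of $B^n$, which is the bridge when $\mathbb Ev_{11}^4=3$. He obtained convergence in the Skorokhod topology for absolutely continuous entries with twelve matching moments, conditionally on a comparison hypothesis for eigenvectors.

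The moment computation behind (1) involves finitely many entries at a time. It is therefore unchanged if the entries are only $k$-wise independent, with $k\to\infty$ however slowly. In this paper we show that $B^n$ needs much more. Its limit is universal exactly when $k\gg n^{2/3}$. When $k\ll n^{2/3}$, its finite-dimensional limit can be prescribed at will, even with Gaussian entries.

Limited independence has been studied for random graphs [AN], Boolean functions [BGP, DGJSV] and global spectral laws [BT, SXT]. A contrast between eigenvalue and eigenvector tests under low-degree indistinguishability is the subject of [CL]. We know of no earlier result on $B^n$ under limited independence.

Several ideas in our proofs come from elsewhere. We solve a quadrature problem by the fixed point method of Bondarenko, Radchenko and Viazovska [BRV]. We turn approximate independence into exact independence by the mixing device of Alon, Goldreich and Mansour [AGM]; reduction modulo a period was used to build $k$-wise independent Gaussians in [DKPZ]. Polynomial approximation is the usual route to positive results [BGP, DGJSV], and the control of overlaps by $\mathrm{Tr}(g(X)\Delta g(X)\Delta)$ follows [CES1].

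Section 2 states the results. Section 3 outlines the construction and derives the examples from two propositions, which are proved in Section 4. Section 5 proves the matching upper bound.

## 2. Main results

**Definition 2.1 (Ensembles).** Let $k=k_n\ge2$. A *$k$-ensemble* is a sequence $(V_n)$ in which any $k$ entries of $V_n$ are independent, and all entries of $V_n$ have the same law, with
$$\mathbb Ev_{11}=0,\quad\mathbb Ev_{11}^2=1,\quad\mathbb Ev_{11}^4\to3,\quad\sup_n\mathbb E|v_{11}|^p<\infty\ \text{ for all }p.$$
It is a *Gaussian $k$-ensemble* if the entries are standard Gaussian and $V_n$ has a density on $\mathbb R^{n\times m}$.

In a Gaussian $k$-ensemble the spectrum is almost surely simple, so $B^n$ does not depend on the choice of eigenmatrix.

**Theorem 2.2 (Lower bound).** Fix $(s,t)\in(0,1)^2$. There is $c=c(s,t,y)>0$ with the following property. For every sequence $k\le n^{3/4}$, there is a Gaussian $k$-ensemble, coupled with Haar orthogonal matrices $O_n$, such that
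$$\mathbb P\big(B^n_{s,t}\ge B^n_{s,t}(O_n)+c\,nk^{-3/2}\big)\to1.$$

**Theorem 2.3 (Arbitrary limits).** Let $k=o(n^{2/3})$, and let $\Phi$ be any continuous random field on $[0,1]^2$ vanishing on the boundary. There is a Gaussian $k$-ensemble, coupled with $\Phi$, such that for every $t\in[0,1]$,
$$\sup_{s\in[0,1]}|B^n_{s,t}-\Phi_{s,t}|\to0\quad\text{in probability}.$$
In particular, all finite-dimensional marginals of $B^n$ converge to those of $\Phi$.

**Theorem 2.4 (Upper bound).** Let $k/\log n\to\infty$. For every $k$-ensemble and every measurable choice of eigenmatrix, there are bivariate Brownian bridges $B^{(n)}$, on an enlarged probability space, such that
$$\sup_{s,t}|B^n_{s,t}-B^{(n)}_{s,t}|\le C(y)\,nk^{-3/2}+o_{\mathbb P}(1).$$

**Corollary 2.5 (Threshold).** Fix $(s,t)\in(0,1)^2$. The following are equivalent:

1. $k/n^{2/3}\to\infty$.
2. For every $k$-ensemble, $B^n$ converges in distribution to $B$ in the Skorokhod topology.
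3. For every Gaussian $k$-ensemble, $B^n_{s,t}$ converges in distribution to $B_{s,t}$.

**Proof.** Theorem 2.4 gives $1\Rightarrow2$, and $2\Rightarrow3$ holds because $B$ is continuous. If 1 fails, then $nk^{-3/2}$ is bounded below along a subsequence. On this subsequence, Theorem 2.2 and [DR] contradict 3. ∎

**Remark 2.6 (Comparison with [B]).** For real entries and $y<1$, Theorem 2.4 removes the comparison hypothesis and the absolute continuity from [B, Theorem 5.3]. It also replaces the twelve matching moments by the conditions of Definition 2.1, and independence by the weakest possible amount of $k$-wise independence.

Theorem 2.3 shows the limits of the moment method. When $k\to\infty$, its examples satisfy the limit theorem for (1). Yet $B^n$ may converge, in finite-dimensional distributions, to zero or to a non-Gaussian field. So the statistics (1) alone do not determine the finite-dimensional limits of $B^n$.

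**Remark 2.7 (Scope).** The lower bounds are proved for Gaussian marginals only, and the examples have very small eigenvalue gaps. We do not know whether $n^{2/3}$ is also necessary for random signs.

Theorem 2.4 cannot hold for arbitrary eigenmatrices when $y>1$. The kernel of a Wishart matrix then has dimension of order $n$, and the change of basis of Section 3.2, applied to the kernel, makes $B^n$ of order $n$.

## 3. Outline of the construction and proofs of Theorems 2.2 and 2.3

We use the following notation.

- $\|M\|$ and $|M|$ are the operator and Hilbert–Schmidt norms, and $\langle M,M'\rangle=\mathrm{Tr}M^TM'$. The $L^p$ norm of a random variable is $\|\xi\|_p$.
- "W.h.p." means with probability tending to $1$. An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$. We write $\xi\prec\zeta$ if $|\xi|\le n^\varepsilon\zeta$ is overwhelming for each $\varepsilon>0$, uniformly in the parameters.
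- $\Delta_s$ is the diagonal matrix with entries $\mathbf 1_{i\le ns}-\lfloor ns\rfloor/n$. If $u_j$ are the columns of $U$, then $\sqrt2B^n_{s,t}(U)=\sum_{j\le nt}u_j^T\Delta_su_j$.
- $O$ is Haar distributed on $\mathcal O(n)$, and $\mathcal L$ is the matrix $X$ built from i.i.d. standard Gaussian entries.
- $\varrho$ is the Marchenko–Pastur law with parameter $n/m$. Its Stieltjes transform is $\mathfrak m$ and its $j/n$-quantile is $\gamma_j$.

All statements are for large $n$. Three known results are used repeatedly.

**(T1)** [DR, Theorem 1.1, Proposition 4.4]. $B^n(O)$ converges in distribution to $B$ in the Skorokhod topology. Also, $B^n_{s,t}(O)$ is centered with variance at most $Ct$.

**(T2)** [BEKYY, Theorems 2.4, 2.10]. Suppose the entries are i.i.d., centered, of variance $1$, with uniformly bounded moments. Let $G=(X-z)^{-1}$, $a=(1-\sqrt y)^2/2$ and $\eta_0=n^{-9/10}$. For $z=E+i\eta$ with $a\le E\le5$ and $\eta_0\le\eta\le10$,
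$$G_{ij}-\delta_{ij}\mathfrak m\prec(n\eta)^{-1/2},\qquad n^{-1}\mathrm{Tr}G-\mathfrak m\prec(n\eta)^{-1}.$$
Moreover, $\lambda_j-\gamma_j\prec n^{-2/3}\min(j,n+1-j)^{-1/3}$.

**(T3)** [AGZ, Section 4.4]. If $f$ is a $1$-Lipschitz function of fewer than $n$ columns of $O$, then $\mathbb P(|f-\mathbb Ef|>u)\le2e^{-cnu^2}$.

### 3.1. From a change of basis to a $k$-ensemble

The plan is to merge the eigenvalues of $\mathcal L$ into groups of size about $n/k$ without changing its moments of order $O(k)$. Inside each group we may then choose any basis, and a suitable choice biases each $u_j^T\Delta_su_j$ by about $k^{-1/2}$.

In Sections 3 and 4, $k\le n^{3/4}$ and $K=1000k$. We cut $\{1,\dots,n\}$ into *blocks* of $N$ consecutive integers, with an arbitrary offset; the first and last blocks may be shorter. Given $\theta\in(0,1/4)$, a block is *central* if it meets $[\theta n,(1-\theta)n]$.

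**Proposition 3.1 (Merging eigenvalues).** There is $c_\theta>0$ such that the following holds w.h.p., for all offsets and all $n^{1/5}\le N\le c_\theta n/K$. If $\lambda$ is the spectrum of $\mathcal L$, there is a sequence $0\le\lambda_1'\le\dots\le\lambda_n'$, constant on each central block, with
$$\sum_j(\lambda_j')^r=\sum_j\lambda_j^r\qquad(1\le r\le K).$$

**Proposition 3.2 (From moments to exact independence).** Let $X'$ and $Y$ be random positive semidefinite $n\times n$ matrices. Assume that:

- $\mathbb Eq(X')=\mathbb Eq(\mathcal L)$ for every polynomial $q$ of degree at most $K$ in the entries;
- $\|Y-X'\|\le n^{-K}$, and $Y$ has a density on the symmetric matrices.

Then there is a Gaussian $k$-ensemble with $VV^T/m=Y$ w.h.p.

**Lemma 3.3 (Freedom inside the blocks).** Let $N$ be as in Proposition 3.1, and let the offset be independent of $O$. Obtain $O'$ by replacing the columns of $O$ in each central block by any ordered orthonormal basis of their span, chosen measurably and possibly with extra randomness. Then there is a Gaussian $k$-ensemble with $\sup_{s,t}|B^n_{s,t}-B^n_{s,t}(O')|\le1/n$ w.h.p.

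**Proof.** Take $\lambda$ independent of everything else. The sequences allowed by Proposition 3.1 form a compact set, and we let $\lambda'$ be the lexicographically smallest one. If there is none, put $\lambda'=\lambda$ and $O'=O$. Set
$$X'=O\,\mathrm{diag}(\lambda')\,O^T=O'\,\mathrm{diag}(\lambda')\,O'^T.$$
If $\deg q\le K$, the average of $q(O\,\mathrm{diag}(x)\,O^T)$ over $O$ is a symmetric polynomial in $x$ of degree at most $K$. It depends only on the first $K$ power sums, so $\mathbb Eq(X')=\mathbb Eq(\mathcal L)$.

Let $\Gamma$ be independent and uniform on $\{0\preceq\Gamma\preceq I\}$, and put
$$Y=X'+n^{-K-2}\,O'\,\mathrm{diag}(1,\dots,n)\,O'^T+n^{-K-6}\,\Gamma.$$
The sum of the first two terms has eigenmatrix $O'$ and gaps at least $n^{-K-2}$. Hence the ordered eigenvectors of $Y$ are, up to sign, within $Cn^{-4}$ of the columns of $O'$. Now apply Proposition 3.2. ∎

**Lemma 3.4 (Random compressions).** Let $O_S$ consist of $r<n$ prescribed columns of $O$, and let $A_s=O_S^T\Delta_sO_S$. With probability at least $1-Cn^2e^{-r}$, for all $s,s'\in[0,1]$,
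$$\|A_s\|\le C\sqrt{r/n},\qquad\Big|\frac n{r^2}\mathrm{Tr}A_sA_{s'}-(s\wedge s'-ss')\Big|\le Cr^{-1/2}.$$

**Proof.** For a unit vector $x$, the variable $x^TA_sx$ is centered and $2$-Lipschitz in $O_S$. The first bound follows from (T3) and a net of size $9^r$.

Let $D=\Delta_s\pm\Delta_{s'}$. Since $D$ is traceless, the fourth moments of Haar measure give
$$\mathbb E|O_S^TDO_S|^2=\Big(\frac{r(r-1)}{(n-1)(n+2)}+\frac{2r}{n(n+2)}\Big)\mathrm{Tr}D^2=\frac{r^2}{n^2}\mathrm{Tr}D^2+O(r/n).$$
The function $|O_S^TDO_S|$ is $4$-Lipschitz. With probability $1-2e^{-r}$, it is within $C\sqrt{r/n}$ of its $L^2$ norm, so its square is within $Cr^{3/2}/n$ of its mean. Polarize, and use $n^{-1}\mathrm{Tr}\Delta_s\Delta_{s'}=s\wedge s'-ss'+O(1/n)$. A union bound over the $n+1$ distinct matrices $\Delta_s$ finishes the proof. ∎

### 3.2. Proof of Theorem 2.2

Take $\theta=\min(t,1-t)/3$, and let $N$ be the largest even integer at most $c_\theta n/K$. Choose the offset so that one block is
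$$S=\{\lfloor nt\rfloor-N/2+1,\dots,\lfloor nt\rfloor+N/2\}.$$
Let $\alpha_1\ge\dots\ge\alpha_N$ be the eigenvalues of $A_s=O_S^T\Delta_sO_S$. Define $O'$ by multiplying $O_S$ by a corresponding eigenmatrix of $A_s$. Then
$$\sqrt2\big(B^n_{s,t}(O')-B^n_{s,t}(O)\big)=\sum_{i\le N/2}\alpha_i-\sum_{i\le N/2}(A_s)_{ii}.$$
If $\alpha$ is a median of the $\alpha_i$, then
$$\sum_{i\le N/2}\alpha_i=\frac12\mathrm{Tr}A_s+\frac12\sum_i|\alpha_i-\alpha|\ge\frac14\sum_i|\alpha_i|-|\mathrm{Tr}A_s|.$$
By Lemma 3.4, w.h.p.,
$$\sum_i|\alpha_i|\ge\frac{\mathrm{Tr}A_s^2}{\|A_s\|}\ge cN^{3/2}n^{-1/2}\ge c'nk^{-3/2}.$$
By (T1), $\mathrm{Tr}A_s$ and $\sum_{i\le N/2}(A_s)_{ii}$ are $O_{\mathbb P}(\sqrt{N/n})$, which is negligible in comparison. Lemma 3.3 concludes the proof. ∎

### 3.3. Proof of Theorem 2.3

Fix $\theta\in(0,1/4)$ and an integer $L$. Take
$$N=\lfloor\min(n^{2/5},c_\theta n/K)\rfloor,\qquad r=\lfloor\theta N\rfloor,$$
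so that $r^3/n\to\infty$. Choose the offset uniformly at random, with $O$, $\Phi$ and the offset independent.

Consider a central block $\{j_0+1,\dots,j_0+N\}$, and define $A_s$ from its first $r$ columns $O_S$. Lemma 3.4 holds w.h.p. for all central blocks at once.

**Choice of a subspace.** Let $\varphi$ be the piecewise linear interpolation of
$$s\mapsto\sqrt2\big(\Phi_{s,j_0/n}-B^n_{s,j_0/n}(O)\big)$$
at the points $s_l=l/L$. It vanishes at $0$ and $1$, so
$$\varphi(s)=\sum_{l=1}^{L-1}a_l(s\wedge s_l-ss_l),\qquad\sum_l|a_l|\le4L^2\sup|\varphi|=O_{\mathbb P}(1),$$
uniformly over the blocks. Set
$$Q=\frac12I+\frac n{r^2}\sum_la_lA_{s_l}.$$
Lemma 3.4 gives $\|Q-\frac12I\|=O_{\mathbb P}(\sqrt{n/r^3})$, so $0\preceq Q\preceq I$ in all blocks w.h.p. If this fails, we take $O'=O$. The same lemma gives, uniformly in $s$ and in the block,
$$\mathrm{Tr}A_sQ=\frac12\mathrm{Tr}A_s+\varphi(s)+o_{\mathbb P}(1).$$
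The term $\mathrm{Tr}A_s$ is an increment of $\sqrt2B^n(O)$ over a time $o(1)$. It is uniformly $o_{\mathbb P}(1)$ by (T1).

Diagonalize $Q$, and keep each eigenvector independently, with probability equal to its eigenvalue. Let $P$ be the projection onto the vectors kept. Since $|A_s|^2\le Cr^2/n\le Cn^{-1/5}$, Hoeffding's inequality and a union bound give $|\mathrm{Tr}A_s(P-Q)|\le n^{-1/20}$ for all $s$ and all blocks, w.h.p. Thus, uniformly,
$$\mathrm{Tr}A_sP=\varphi(s)+o_{\mathbb P}(1).\tag{2}$$

**Ordering of the basis.** In this block, list first the images under $O_S$ of the vectors kept. Then list the $N-r$ untouched columns of $O$, in their original order. End with the images of the vectors not kept. This defines $O'$.

For $j_0+r\le j\le j_0+N-r$, we have
$$B^n_{s,j/n}(O')=B^n_{s,j_0/n}(O)+\tfrac1{\sqrt2}\mathrm{Tr}A_sP+o_{\mathbb P}(1),$$
because the untouched columns contribute another short increment of $B^n(O)$. By (2), this differs from $\Phi_{s,j/n}$ by at most the sum of the moduli of continuity of $\Phi$ and $B^n(O)$ at scale $1/L$, plus $o_{\mathbb P}(1)$.

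**Conclusion.** For $t\in[2\theta,1-2\theta]$, the index $j=\lfloor nt\rfloor$ lies in such a range with probability at least $1-2\theta$. Choose $L=L(\theta)$ large and apply Lemma 3.3. We obtain a Gaussian $k$-ensemble with
$$\limsup_n\ \sup_{2\theta\le t\le1-2\theta}\mathbb P\Big(\sup_s|B^n_{s,t}-\Phi_{s,t}|>\theta\Big)\le3\theta.$$
Letting $\theta\to0$ slowly with $n$ proves the theorem for $t\in(0,1)$. At $t=0$ and $t=1$, both fields vanish. ∎

## 4. Proofs of Propositions 3.1 and 3.2

### 4.1. Proof of Proposition 3.1

Constants may depend on $\theta$. Put $\ell=N/n$, and call a block *active* if it meets $[\theta n/2,(1-\theta/2)n]$. For an active block $b$, let $J_b=[\lambda_{\min b},\lambda_{1+\max b}]$, and let $c_b$ be the mean of its eigenvalues.

By (T2), w.h.p. $|\lambda_j-\gamma_j|\le n^{-9/10}$ for $\theta n/4\le j\le(1-\theta/4)n$. On this event, $J_b$ has length of order $\ell$, and $c_b$ is at distance at least $c\ell$ from both $\lambda_{\min b}$ and $\lambda_{\max b}$. Let $I$ and $I'$ be the unions of the $J_b$ over active and central blocks respectively. Then $I'$ has length at least $c$ and lies at distance at least $c$ from the complement of $I$.

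**A weighted inequality.** The Markov–Bernstein and restricted range inequalities for the Hermite weight [Fr, Lu] state that every polynomial $g$ of degree at most $K$ satisfies
$$\int_{\mathbb R}|g'|e^{-x^2}dx\le C\sqrt K\int_{|x|\le C\sqrt K}|g|e^{-x^2}dx.$$
For a large constant $A$, set
$$w(x)=\sqrt{AK/\pi}\int_{I'}e^{-AK(x-z)^2}dz.$$
Rescaling the inequality and integrating over $z\in I'$ gives
$$\int_{\mathbb R}w|g'|\le CK\int_Iw|g|.\tag{3}$$
Also $w\le1$ everywhere, $w\ge c$ on $I'$, and $|w'|\le CKw$ on $[-5,5]$. Since $K\ell\le1$, the weight $w$ is comparable to $w_b=w(c_b)$ on the $\ell$-neighborhood $J_b^+$ of $J_b$.

Put $\Sigma(g)=\sum_bw_b|g(c_b)|$, where the sum is over active blocks. On $J_b$ we have $|g|\le|g(c_b)|+\int_{J_b}|g'|$. Hence
$$\int_Iw|g|\le C\ell\,\Sigma(g)+C\ell\int_{\mathbb R}w|g'|.$$
For $K\ell\le c_\theta$ small, this and (3) imply
$$\int_Iw|g|\le C\ell\,\Sigma(g),\qquad\int_{\mathbb R}w|g'|\le CK\ell\,\Sigma(g).\tag{4}$$
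In particular, $\Sigma$ is a norm on polynomials of degree at most $K$.

**The fixed point argument.** Let $\mathcal P$ be the space of polynomials $f$ of degree at most $K$ with $f(0)=0$. Let $\psi(u)=\max(-1,\min(u,1))$. For $f\in\mathcal P$, put
$$x_b=c_1\ell\,w_b\,\psi(f'(c_b)).$$
Define $\lambda^f_j=c_b+x_b$ if $j$ lies in a central block $b$, and $\lambda^f_j=\lambda_j+x_b$ if $j$ lies in another active block $b$. Leave the other eigenvalues unchanged. If the constant $c_1$ is small, these numbers are positive, and after sorting they are still constant on each central block.

Consider the continuous map $f\mapsto\Lambda_f\in\mathcal P^*$ given by
$$\Lambda_f(q)=\sum_j\big(q(\lambda_j^f)-q(\lambda_j)\big).$$
The contribution of an active block to $\Lambda_f(f)$ is
$$Nx_bf'(c_b)+O\Big(N\ell\,w_b\int_{J_b^+}|f''|\Big).$$
For a central block, this uses $\sum_{j\in b}(\lambda_j-c_b)=0$ and $w_b\ge c$. For the others, it uses $|x_b|\le\ell w_b$.

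The intervals $J_b^+$ have bounded overlap, and $u\psi(u)\ge|u|-1$. So (4) gives
$$\Lambda_f(f)\ge N\ell\Big((c_1-CK\ell)\,\Sigma(f')-c_1\sum_bw_b\Big).$$
For $c_\theta$ small, this is positive on a large sphere of $\mathcal P$. By Brouwer's theorem, $\Lambda_f=0$ for some $f$. The sorted sequence $\lambda^f$ is the required $\lambda'$. ∎

### 4.2. Proof of Proposition 3.2

Let $Z$ be the $k\times k$ corner of a Haar matrix in $\mathcal O(m)$, and let $\Psi(M)=\mathbb Ee^{i\sqrt m\langle M,Z\rangle}$.

**Lemma 4.1 (Fourier decay).** For real $M\ne0$, we have $|\Psi(M)|\le(C\sqrt K/|M|)^K$.

**Proof.** The density of $Z$ is $p(x)\propto\det(I-xx^T)^\kappa\,\mathbf 1_{\|x\|<1}$, where $\kappa=(m-2k-1)/2>K$ [Ea, Proposition 7.3]. Let $|M|=1$, and let $\partial$ be the derivative in direction $M$. By integration by parts, it suffices to prove $\int|\partial^Kp|\le(C\sqrt{Km})^K$.

Write $\tilde x=\left(\begin{smallmatrix}0&x\\x^T&0\end{smallmatrix}\right)$, so that $\det(I-xx^T)=\det(I+\tilde x)$. Then, for small $z$,
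$$p(x+zM)=p(x)\prod_i(1+z\beta_i)^\kappa,$$
where the $\beta_i$ are the eigenvalues of $(I+\tilde x)^{-1/2}\tilde M(I+\tilde x)^{-1/2}$. Put
$$u=\partial\log p=\kappa\sum_i\beta_i,\qquad v=-\partial u=\kappa\sum_i\beta_i^2\le m(1-\|x\|)^{-2}.$$
The product is analytic on a neighborhood of the disc $|z|\le K/(|u|+\sqrt{Kv})$. Since $|1+\zeta|\le e^{\Re\zeta+|\zeta|^2/2}$, it is bounded there by $e^{3K/2}$. Cauchy's estimate gives
$$|\partial^Kp|\le e^{3K/2}\big(|u|+\sqrt{Kv}\big)^Kp.$$
Another integration by parts gives $\mathbb Eu^K=(K-1)\mathbb E[u^{K-2}v]$, so $\|u\|_K^2\le K\|v\|_{K/2}$. It remains to show that $\|(1-\|Z\|)^{-1}\|_K\le C$.

Realize the first $k$ rows of the Haar matrix as $(NN^T)^{-1/2}N$, where in this proof $N$ is a $k\times m$ standard Gaussian matrix. If $N'$ consists of its last $m-k$ columns, then
$$1-\|Z\|^2\ge s_{\min}(N')^2/\|N\|^2.$$
By [HMT, Proposition A.3], $\mathbb P(s_{\min}(N')\le\varepsilon\sqrt m)\le(C\varepsilon)^{m-2k+1}$. Thus $\sqrt m/s_{\min}(N')$ is bounded in $L^{4K}$. So is $\|N\|/\sqrt m$, and the claim follows. ∎

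Let $W$ be an independent, uniformly distributed $n\times m$ matrix with orthonormal rows. Put $V^0=\sqrt m\,Y^{1/2}W$. We modify $V^0$ on an event of small probability.

**Step 1: principal submatrices.** Let $R$ be a set of $k$ rows, and denote principal submatrices by a subscript $R$. Moment matching and the standard Gaussian singular value bounds give
$$\mathbb E\|X'_R-I\|^K\le\mathbb E\,\mathrm{Tr}(\mathcal L_R-I)^K\le k\big(C\sqrt{K/m}\big)^K\le n^{-K/9}.\tag{5}$$
The same bound holds for $\mathcal L_R$. Hence the event
$$\mathcal G=\{\|Y_R-I\|\le1/2\text{ for all }R\}$$
has probability at least $1-n^k3^Kn^{-K/9}$. Let $\nu$ be the law of $V^0$ conditioned on $\mathcal G$.

**Step 2: characteristic functions.** Any set $J$ of $k$ entries lies in a $k\times k$ submatrix, with row set $R$ say. For a frequency $\xi$ supported on $J$, right orthogonal invariance gives
$$\mathbb E\big[e^{i\langle\xi,V^0\rangle}\,\big|\,Y\big]=\Psi(Y_R^{1/2}\xi).$$
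On $\mathcal G$ we have $|Y_R^{1/2}\xi|\ge|\xi|/2$. So Lemma 4.1 implies, for all $\xi\neq0$,
$$\big|\hat\nu(\xi)-e^{-|\xi|^2/2}\big|\le(C\sqrt K/|\xi|)^K.\tag{6}$$

Now put $\varepsilon=n^{-1/18}$ and suppose $|\xi|\le\sqrt k/\varepsilon$. The function $\Theta(H)=\Psi((I+H)^{1/2}\xi)$ extends analytically to complex symmetric $H$ with $\|H\|<1$. For $\|H\|\le\varepsilon$, the imaginary part of $(I+H)^{1/2}\xi$ has norm at most $\varepsilon|\xi|\le\sqrt k$. By (T3), $|\Theta(H)|\le e^{Ck}$ there.

The Taylor term of degree $j$ is therefore at most $e^{Ck}(\|H\|/\varepsilon)^j$. Let $q$ be the sum of the terms of degree less than $K$. For every real $H\succeq-I$,
$$|\Theta(H)-q(H)|\le5e^{Ck}(2\|H\|/\varepsilon)^K.$$
For $\|H\|\le\varepsilon/2$, this follows by summing the tail of the series. Otherwise, use $|\Theta|\le1$ and bound $q$ term by term.

We have $\mathbb Eq(X_R'-I)=\mathbb Eq(\mathcal L_R-I)$ and $\mathbb E\Theta(\mathcal L_R-I)=e^{-|\xi|^2/2}$. By (5),
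$$\big|\mathbb E\Theta(X_R'-I)-e^{-|\xi|^2/2}\big|\le C^Kn^{-K/18}.$$
Replacing $X'$ by $Y$ costs at most $\sqrt{mk}\,|\xi|\,n^{-K/2}$. Conditioning on $\mathcal G$ costs at most $2\mathbb P(\mathcal G^c)$. Hence
$$\big|\hat\nu(\xi)-e^{-|\xi|^2/2}\big|\le n^kC^Kn^{-K/18}\qquad(|\xi|\le\sqrt k/\varepsilon).\tag{7}$$

**Step 3: correction on a torus.** Let $\tau=10\sqrt{\log n}$. Denote by $\bar\nu$ and $\omega$ the images of $\nu$ and $N(0,1)$ under reduction modulo $\tau$.

A ball of radius $T\ge1$ contains at most $(\tau T)^k$ points of the lattice $(2\pi/\tau)\mathbb Z^J$. Sum (7) over the lattice points with $|\xi|\le\sqrt k/\varepsilon$, and (6) over dyadic shells beyond. The total is at most
$$n^{2k}C^Kn^{-K/18}\le n^{-50k}.$$
This bounds the uniform distance between the densities of $\bar\nu_J$ and $\omega^{\otimes J}$ with respect to normalized Haar measure. The density of $\omega$ is at least $n^{-13}$. So $\rho_J=d\bar\nu_J/d\omega^{\otimes J}$ satisfies $|\rho_J-1|\le n^{-37k}$ whenever $|J|\le k$.

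Define
$$h=\sum_{1\le|J|\le k}\ \sum_{J'\subset J}(-1)^{|J\setminus J'|}(\rho_{J'}-1),\qquad\rho_\emptyset=1.$$
Then $|h|\le n^{3k}n^{-37k}\le1/n$. The term indexed by $J$ integrates to zero in each of its variables. By Möbius inversion, the conditional expectation of $h$ under $\omega^{\otimes nm}$, given the coordinates in $J$, is $\rho_J-1$ for $|J|\le k$. Consequently
$$\nu^*=\Big(1-\frac1n\Big)\bar\nu+\Big(\frac1n-\Big(1-\frac1n\Big)h\Big)\omega^{\otimes nm}$$
is a probability measure whose $k$-dimensional marginals are exactly $\omega^{\otimes k}$.

**Step 4: lifting.** Since $\nu^*\ge(1-1/n)\bar\nu$, we can couple a sample of $\nu^*$ with $V^0$ so that they agree modulo $\tau$ w.h.p. Lift each coordinate of this sample independently, using the conditional law of a standard Gaussian given its residue. The resulting matrix $V$ has $k$-wise independent standard Gaussian entries.

Because $Y$ has a density, the law of $V^0$ is absolutely continuous with respect to that of $\sqrt m\,\mathcal L^{1/2}W$, which is standard Gaussian. Hence $\nu^*\ll\omega^{\otimes nm}$, and $V$ has a density.

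Finally, w.h.p. all entries of $V$ lie in $(-\tau/2,\tau/2)$. The same holds for $V^0$: given $Y$, each entry is $\sqrt{mY_{ii}}$ times a coordinate of a uniform unit vector, and $Y_{ii}\le2$ on $\mathcal G$. Therefore $V=V^0$ w.h.p. ∎

## 5. Tightness and convergence in the Skorokhod topology

We now prove Theorem 2.4. A polynomial of degree at most $k$ in the entries has the same expectation as in the *independent model*, whose entries are i.i.d. with the same law. We shall control $B^n$ by such polynomials.

### 5.1. Truncation

We may assume $|v_{ij}|\le n^{1/20}$. Indeed, replace each entry by $v_{ij}\mathbf 1_{|v_{ij}|\le n^{1/20}}$, which changes its first two moments by $O(n^{-4})$. Then, independently and with probability $n^{-3}$, replace it by a fresh bounded two-point variable chosen to restore these moments. The result is a $k$-ensemble that equals $V$ w.h.p.

In the independent model, (T2) and Talagrand's inequality for the convex function $\|V\|$ [AGZ, Section 4.4] give
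$$\mathbb P(\|X\|>9/2)\le Ce^{-cn^{9/10}}.\tag{8}$$
We always have $\|X\|\le n^2$. A polynomial of degree $d=O(n^{3/4})$ that is bounded by $1$ on $[0,5]$ is at most $n^{Cd}$ on $[0,n^2]$. So the event in (8) contributes $O(e^{-n^{4/5}})$ to each polynomial moment below, and we ignore it.

### 5.2. Estimates in the independent model

**Lemma 5.1 (Spectral projections).** Let $I$ be an interval of length at most $h$, where $n^{-3/4}\le h\le10$, and let $P=\mathbf 1_I(X)$. In the independent model, for fixed $p\ge2$ and $s,s'\in n^{-1}\mathbb Z\cap[0,1]$,
$$P_{ij}-\delta_{ij}\varrho(I)\prec\sqrt{h/n},\qquad\|\mathrm{Tr}(\Delta_s-\Delta_{s'})P\|_p\le C_p\sqrt{h|s-s'|}.$$

**Proof.** We first show that, on the domain of (T2),
$$\|G_{11}-\mathfrak m\|_p\le C_p(n\eta)^{-1/2}.\tag{9}$$
Let $v$ be the first row of $V$, let $V'$ consist of the other rows, and put $\tilde G=(V'^TV'/m-z)^{-1}$. Set $\tilde{\mathfrak m}=(n/m)\mathfrak m-(1-n/m)/z$. Schur's formula and the Marchenko–Pastur equation read
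$$1/G_{11}=-z-z\,v^T\tilde Gv/m,\qquad1/\mathfrak m=-z-z\tilde{\mathfrak m}.$$
Hence $G_{11}-\mathfrak m=z\mathfrak mG_{11}(v^T\tilde Gv/m-\tilde{\mathfrak m})$.

By (T2) and interlacing, $m^{-1}\mathrm{Tr}\tilde G-\tilde{\mathfrak m}\prec(n\eta)^{-1}$. Also, with overwhelming probability, $|G_{11}|\le C$ and $|\tilde G|^2=\eta^{-1}\Im\mathrm{Tr}\tilde G\le Cm/\eta$. Now (9) follows from the bound $\|v^TMv-\mathrm{Tr}M\|_p\le C_p|M|$ for deterministic $M$ [BS, Lemma B.26].

By (T2), we may assume $I\subset[a,5]$. Write $\mathbf 1_I(x)$ as a Cauchy integral over the boundary of $I\times[-h,h]$, and remove the two segments on which $|\Im z|<\eta_0$. The error is at most $C\sum_e\min(1,\eta_0/|x-e|)$, where $e$ runs over the endpoints of $I$.

Each term is at most $C\eta_0\sum_\eta\Im(x-e-i\eta)^{-1}$, summed over dyadic $\eta\in[\eta_0,5]$. Since $|u_{il}u_{jl}|\le(u_{il}^2+u_{jl}^2)/2$ and $\Im G_{ii},\Im\mathfrak m\le C$, the resulting error in $P_{ij}-\delta_{ij}\varrho(I)$ is $O(\eta_0\log n)$ with overwhelming probability. This is less than $\sqrt{h/n}$.

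The integral of $(n|\Im z|)^{-1/2}$ over the remaining contour is $O(\sqrt{h/n})$. So (T2) gives the first assertion, and (9) gives
$$\|P_{11}-\varrho(I)\|_p\le C_p\sqrt{h/n}.$$

The rows of $V$ are exchangeable. Thus $\mathrm{Tr}(\Delta_s-\Delta_{s'})P$ has, up to sign, the law of a sum of $n|s-s'|$ samples without replacement from the numbers $P_{ii}-n^{-1}\mathrm{Tr}P$. Its moments are dominated by those for sampling with replacement [Ho, Theorem 4]. The Marcinkiewicz–Zygmund inequality then bounds its $L^p$ norm by
$$C_p\sqrt{n|s-s'|}\;\|P_{11}-n^{-1}\mathrm{Tr}P\|_p\le C_p'\sqrt{h|s-s'|}.\qquad∎$$

For an odd integer $d\le n^{3/4}$, let $T_d$ be the Chebyshev polynomial, and define
$$g(x)=\Big(\frac{T_d(x/6)}{dx/6}\Big)^4,\qquad f(x)=\int_x^5g\Big/\int_{-5}^5g.$$
These are polynomials of degree at most $4d$. Since $T_d(u)=\pm\sin(d\arcsin u)$, we have $g\ge c$ on $[-1/d,1/d]$. On $[-5,5]$,
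$$g+|g'|/d\le C(1+d|x|)^{-4},\qquad|f-\mathbf 1_{x\le0}|\le C(1+d|x|)^{-3}.\tag{10}$$
For $E\in[0,5]$, set
$$F(s,E)=\mathrm{Tr}\,\Delta_s\mathbf 1_{(-\infty,E]}(X),\qquad F_d(s,E)=\mathrm{Tr}\,\Delta_sf(X-E).$$
When $\|X\|\le5$, $F_d(s,E)$ is the average of $F(s,E+u)$ against the probability density proportional to $g(u)$ on $[-5,5]$. Lemma 5.1 therefore gives, in the independent model and for $s,s'\in n^{-1}\mathbb Z\cap[0,1]$,
$$\begin{aligned}\|F_d(s,E)-F(s,E)\|_p&\le C_pd^{-1/2},\\\|F_d(s,E)-F_d(s',E)\|_p&\le C_p|s-s'|^{1/2},\\\|F_d(s,E)-F_d(s,E')\|_p&\le C_p(|E-E'|+1/d)^{1/2}.\end{aligned}\tag{11}$$

### 5.3. Estimates under limited independence

From now on, $d$ is the largest odd integer at most $\min(k,n^{3/4})/320$. The *grid* is the set of $(s,E)\in[0,1]\times[0,5]$ with $ns$ and $dE$ integers.

**Lemma 5.2 (Control of spectral windows).** In a $k$-ensemble with $k/\log n\to\infty$, w.h.p. $\|X\|\le5$ and, for all grid points $(s,E)$ and every eigenmatrix,
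$$\sum_{j:\,|\lambda_j-E|\le1/d}|u_j^T\Delta_su_j|\le Cnd^{-3/2}.$$

**Proof.** By moment matching and (8),
$$\mathbb P(\|X\|>5)\le5^{-d}\,\mathbb E\,\mathrm{Tr}X^d\le n(9/10)^d+o(1)\to0.$$
Put $\mathsf g=g(X-E)$ and $\bar g=\int g(x-E)\,d\varrho(x)\le C/d$. Since $g\ge0$, and $g\ge c$ on the window, Cauchy–Schwarz gives
$$\Big(\sum_{|\lambda_j-E|\le1/d}|u_j^T\Delta_su_j|\Big)^2\le C\,\mathrm{Tr}\,\mathsf g\cdot\mathrm{Tr}(\mathsf g\Delta_s\mathsf g\Delta_s).\tag{12}$$
Consider the polynomials
$$R_1=\frac dn\big(\mathrm{Tr}\,\mathsf g-n\bar g\big),\qquad R_2=\frac{d^2}n\big(\mathrm{Tr}(\mathsf g\Delta_s\mathsf g\Delta_s)-\bar g^2\,\mathrm{Tr}\Delta_s^2\big).$$
We claim that $R_1,R_2\prec\sqrt{d/n}$ in the independent model.

For $|x|\le5$, we have $g(x)=g(5)-\int_0^5g'(r)\mathbf 1_{|x|\le r}\,dr$. Lemma 5.1 and (10) thus give
$$\mathsf g_{ij}-\delta_{ij}\bar g\prec(dn)^{-1/2}.$$
This proves the claim for $R_1$. It also handles the terms $i=j$ in
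$$\mathrm{Tr}(\mathsf g\Delta_s\mathsf g\Delta_s)=\sum_{i,j}(\Delta_s)_{ii}(\Delta_s)_{jj}\,\mathsf g_{ij}^2.$$

For the terms $i\ne j$, exchangeability allows us to permute the diagonal of $\Delta_s$ uniformly, independently of $X$. It then has the law of $(\xi_i-s)_i$, where the $\xi_i$ are i.i.d. Bernoulli$(s)$ conditioned on $\sum\xi_i=ns$. The conditioning event has probability at least $1/(n+1)$, so it preserves overwhelming events. The moment bound for quadratic forms in independent centered variables gives
$$\sum_{i\ne j}(\xi_i-s)(\xi_j-s)\,\mathsf g_{ij}^2\prec\Big(\sum_{i\ne j}\mathsf g_{ij}^4\Big)^{1/2}\prec1/d.$$
This contributes $d/n$ to $R_2$, and the claim follows.

Since $\sqrt{d/n}\le n^{-1/8}$, we get $\mathbb E(R_1^{20}+R_2^{20})\le n^{-2}$. This polynomial has degree at most $320d\le k$ in the entries, so the bound holds in the $k$-ensemble too. The grid has $O(n^{7/4})$ points. Hence, w.h.p., $|R_1|,|R_2|\le1$ on the whole grid, and the right side of (12) is at most $Cn^2/d^3$. ∎

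### 5.4. Proof of Theorem 2.4

Let $F^{MP}$ be the Marchenko–Pastur distribution function with parameter $y$. Let $\tilde F_d$ be the bilinear interpolation of $F_d$ from the grid. We first show that, in the $k$-ensemble,
$$\tilde F_d\ \Longrightarrow\ \big(\sqrt2\,B_{s,F^{MP}(E)}\big)_{s,E}\quad\text{in }C([0,1]\times[0,5]).\tag{13}$$

**Tightness.** For $p=2$ and $p=6$, the last two bounds in (11) concern polynomials of degree at most $48d\le k$. They therefore hold in the $k$-ensemble. Since $\tilde F_d(0,\cdot)=0$, Kolmogorov's criterion with $p=6$ gives tightness.

**Identification of the limit.** We use [B, Proposition 3.4] in the following form. For real i.i.d. entries with uniformly bounded moments, the statistics (1) converge jointly to a centered Gaussian family, whose law depends on the entry distribution only through $\lim\mathbb Ev_{11}^4$.

Fix an odd integer $d_0$. Each $F_{d_0}(s,E)$ is a fixed linear combination of the statistics (1), and it is bounded in every $L^p$ by (11). So its joint moments converge in the independent model. Since $k\to\infty$, they have the same limits in the $k$-ensemble. Thus $F_{d_0}$ has the same finite-dimensional Gaussian limit in the $k$-ensemble as for $\mathcal L$.

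By (11) and moment matching, $\|\tilde F_d(s,E)-F_{d_0}(s,E)\|_2\le Cd_0^{-1/2}$ in the $k$-ensemble. For $\mathcal L$, after the truncation of Section 5.1, $F_{d_0}$ is likewise within $Cd_0^{-1/2}$ of $F$ in $L^2$. In that case $F$ converges to the right side of (13), by (T1) and the Marchenko–Pastur theorem. Letting $d_0\to\infty$ proves (13).

**Return to $B^n$.** Let $E_j\in d^{-1}\mathbb Z$ be nearest to $\lambda_j$. On the event $\|X\|\le5$, (10) gives
$$|\mathbf 1_{l\le j}-f(\lambda_l-E_j)|\le C(1+d|\lambda_l-E_j|)^{-3}.$$
Sum this against $|u_l^T\Delta_su_l|$, one window at a time. By Lemma 5.2, w.h.p.,
$$\max_{ns\in\mathbb Z,\ 1\le j\le n}\big|\sqrt2\,B^n_{s,j/n}-F_d(s,E_j)\big|\le Cnd^{-3/2}.\tag{14}$$

The mean and variance of $n^{-1}\mathrm{Tr}X^r$ eventually agree with those of the independent model, for each fixed $r$. So the Marchenko–Pastur law holds in probability in the $k$-ensemble. Since $F^{MP}$ is continuous,
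$$\max_j|F^{MP}(E_j)-j/n|\to0\quad\text{in probability}.$$

By (13) and Skorokhod's representation, we can enlarge the probability space and find bridges $B^{(n)}$ with
$$\sup_{s,E}\big|\tilde F_d(s,E)-\sqrt2\,B^{(n)}_{s,F^{MP}(E)}\big|\to0\quad\text{in probability}.$$
Combine this with (14) and the uniform continuity of the bridge. Since $nd^{-3/2}\le Cnk^{-3/2}+Cn^{-1/8}$, the theorem follows. ∎
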